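\documentclass[11pt,letterpaper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\MV}{MV}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Rho}{{\pmb\rho}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}

\title[The semimartingale property of a stopping game]{On the semimartingale property of the value of a stopping game}
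\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when the value process $V$ of the Bayraktar--Zhou stopping game with payoff $W(s,t,f_s,g_t)$ is a semimartingale, the processes $f$ and $g$ being only bounded, adapted and right continuous. Suppose the payoff is $\cU(f_s-g_t)$, where $\cU:\R\to\R$ is strictly increasing and $\cU'$ is locally Lipschitz. We prove that $V$ is a semimartingale for every filtration and all $f,g$ if and only if $\cU'$ has no zero. The property can fail for concave utilities with positive marginal utility if $\cU'$ is only H\"older continuous, or if $f$ and $g$ are two-dimensional. For Lipschitz $W$ and $d$-dimensional $f,g$, we prove that $V$ always has finite $q$-variation for $q>d+1$, and that the threshold $d+1$ cannot be lowered.
\end{abstract}

\maketitle

\section{Introduction}
Given a filtered probability space and two bounded, adapted, right continuous processes $f$ and $g$, consider the zero-sum game
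\begin{equation}\label{e:game}
\inf_{\Rho}\sup_{\tau\in\T}\E[U(\Rho(\tau),\tau)],\qquad U(s,t)=W(s,t,f_s,g_t).
\end{equation}
Here $\tau$ is a stopping time and $\Rho$ is a non-anticipative reply to it, and the payoff is settled only after both players have stopped. Bayraktar and Zhou \cite{BZ} proved that \eqref{e:game} has the same value as a Dynkin game, whose barriers $V^1\le V^2$ are the values of the stopping problems left to the player who moves second. Their application is $U(s,t)=\cU(f_s-g_t)$, the utility of a long and a short position in American options. We ask whether the value process $V$ of this game is a semimartingale.

This amounts to asking whether some semimartingale lies between $V^1$ and $V^2$, which is the weak form of Mokobodzki's condition. In its usual form the condition requires a difference of two nonnegative supermartingales. It underlies the martingale approach to Dynkin games \cite{Bismut,KQC} and the theory of doubly reflected backward equations \cite{CK}, and it is a hypothesis of \cite[Theorem 3.6]{KQC}, which is the result on Dynkin games used in \cite{BZ}. A value exists without it \cite{LM}, and games whose value is not a semimartingale are studied in \cite{Klimsiak,KR}. The standard ways to verify the condition, at least in weak or local form, are to assume that one barrier is a semimartingale or that the barriers are strictly separated (see \cite{HH}). In \eqref{e:game} the barriers may touch, and they may be as rough as $f$ and $g$. The other papers on this game deal with discrete time \cite{BZ2} or with Nash equilibria \cite{Zhou1,Zhou2}, and to our knowledge the question has not been raised.

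In a classical Dynkin game every bounded, adapted, right continuous process occurs as a value, since the two barriers may be taken equal. The game \eqref{e:game} is much more rigid. Let $\cU:\R\to\R$ be strictly increasing with a locally Lipschitz derivative. If $\cU'>0$, then the value of the utility game is a semimartingale, however irregular $f$ and $g$ are. If $\cU'$ has even one zero, then this fails for some continuous $f$ and $g$ in the Brownian filtration (Theorem~\ref{t1}). Thus $z^3+\eps z$ has the property for every $\eps>0$, and $z^3$ does not. Even for concave utilities, the Lipschitz condition on $\cU'$ cannot be replaced by a H\"older condition of any order less than one, and the result does not extend to two goods (Theorem~\ref{t2}). Finally, for Lipschitz $W$ and $\R^d$-valued $f,g$, the value always has finite $q$-variation for $q>d+1$, and this threshold is optimal (Theorem~\ref{t3}). In the scalar Lipschitz setting of \cite[Section 2.1]{BZ}, therefore, Mokobodzki's condition can fail, but the variation index of $V$ never exceeds that of Brownian motion.

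We borrow several ideas. The comparison of a utility with an exponential one is due to Pratt \cite{Pratt}. Our use of the Brownian drawdown is in the spirit of Az\'ema and Yor \cite{AY}. The two-dimensional example uses lacunary series with a divergent signed area, as do Kozhevnikov's rough vertical curves in the Heisenberg group \cite{Koz}. Bounding $q$-variation by counting oscillations at dyadic scales is a standard method for martingales, see \cite{PX}.

Section 2 contains the setup and the three theorems. They are proved in Sections 3, 4 and 5. Section 6 records the cases that we do not settle.

\section{The setup and the main results}
Fix $T\in(0,\infty)$ and a space $(\Omega,\F,\mathbb F=(\F_t)_{0\le t\le T},P)$ satisfying the usual conditions. We write $\T$ for the set of stopping times with values in $[0,T]$, $\T_\sigma$ for those not smaller than $\sigma$, and $\E_\sigma$ for $\E[\,\cdot\,|\F_\sigma]$. Relations between random variables hold almost surely.

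Throughout, $f$ and $g$ are adapted, right continuous, $\R^d$-valued processes with $|f|,|g|\le K$ for some constant $K$. The function $W:[0,T]^2\times\R^d\times\R^d\to\R$ is continuous, its arguments are denoted by $(s,t,x,y)$, and $U(s,t):=W(s,t,f_s,g_t)$. The barriers of \cite{BZ} are
\begin{equation}\label{e:barriers}
V^1_\tau:=\essinf_{\rho\in\T_\tau}\E_\tau[U(\rho,\tau)],\qquad V^2_\rho:=\esssup_{\tau\in\T_\rho}\E_\rho[U(\rho,\tau)].
\end{equation}
They satisfy $V^1_\sigma\le U(\sigma,\sigma)\le V^2_\sigma$, with equalities for $\sigma=T$.

Recall that a bounded, adapted, right continuous process $\xi$ has a \emph{lower Snell envelope}. This is a right continuous submartingale $I$ such that
\begin{equation}\label{e:snell}
\E_\tau[I_\sigma]=\essinf_{\theta\in\T_\sigma}\E_\tau[\xi_\theta]\quad\text{for all stopping times }\tau\le\sigma;
\end{equation}
see \cite[Appendix D]{KS}. Let $I^{t,y}$ be the lower Snell envelope of $s\mapsto W(s,t,f_s,y)$. As a function of $(t,y)$ it inherits the modulus of continuity of $W$ on compact sets, uniformly in $s$, so we can choose versions that are continuous in $(t,y)$. Approximating $(\tau,g_\tau)$ by simple random variables shows that the right continuous process $I^{t,g_t}_t$ aggregates $V^1$. The same applies to $V^2$, and we work with these processes.

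We use the following theorem of Lepeltier and Maingueneau \cite{LM} (see also \cite[Section 3]{LS}), which holds for any bounded, ordered, right continuous barriers that agree at $T$. There is an adapted right continuous process $V$ with $V^1\le V\le V^2$ such that
$$V_\sigma=\essinf_{\rho\in\T_\sigma}\esssup_{\tau\in\T_\sigma}\E_\sigma\big[V^1_\tau1_{\{\tau\le\rho\}}+V^2_\rho1_{\{\tau>\rho\}}\big],\quad\sigma\in\T,$$
and the order of $\essinf$ and $\esssup$ can be reversed. Moreover, for $\eps>0$ put
$$\tau^\eps_\sigma:=\inf\{t\ge\sigma:V_t\le V^1_t+\eps\},\qquad\rho^\eps_\sigma:=\inf\{t\ge\sigma:V_t\ge V^2_t-\eps\}.$$
These infima are attained, by right continuity, and
\begin{equation}\label{e:LM}
\E_\sigma[V_{\theta\wedge\rho^\eps_\sigma}]\le V_\sigma\le\E_\sigma[V_{\theta\wedge\tau^\eps_\sigma}],\quad\theta\in\T_\sigma.
\end{equation}

By \cite[Theorem 2.1]{BZ}, the value of \eqref{e:game} is $\E[V_0]$, for both types of non-anticipative strategies considered there. We call $V$ the \emph{value process}. Strategies will play no further role.

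\begin{definition}
For a bounded, adapted, right continuous process $Z$, let
$$\MV(Z):=\sup\sum_i\E\big|\E_{t_{i-1}}[Z_{t_i}-Z_{t_{i-1}}]\big|,\qquad\var_q(Z):=\sup\sum_i|Z_{t_i}-Z_{t_{i-1}}|^q,$$
where both suprema run over finite partitions of $[0,T]$, the second one path by path. We call $Z$ a \emph{quasimartingale} if $\MV(Z)<\infty$. We say that $Z$ \emph{separates the barriers} if $V^1\le Z\le V^2$.
\end{definition}

By Rao's theorem \cite{Rao,DM}, a bounded quasimartingale can be written as $Z=M+A$, where $M$ is a martingale and $A$ is a predictable process whose total variation $|A|$ satisfies $\E|A|_T=\MV(Z)$. In particular it is a semimartingale and a difference of two nonnegative supermartingales.

Our first result concerns the utility game.

\begin{theorem}\label{t1}
Let $d=1$ and $U(s,t)=\cU(f_s-g_t)$, where $\cU:\R\to\R$ is strictly increasing and has a locally Lipschitz derivative.
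\begin{itemize}
\item[(i)] If $\cU'>0$ everywhere, then $V$ is a quasimartingale, and $\MV(V)$ is bounded by a constant depending only on $\cU$, $K$ and $T$.
\item[(ii)] If $\cU'$ has a zero and there is an $\mathbb F$-Brownian motion, then there are bounded, continuous, adapted $f,g$ for which no semimartingale separates the barriers. In particular $V$ is not a semimartingale.
\end{itemize}
\end{theorem}

Part (i) extends to payoffs that are not functions of $f_s-g_t$; see Proposition~\ref{p:monotone}. The next result shows that its hypotheses on smoothness and dimension cannot be dropped, even under concavity.

\begin{theorem}\label{t2}
Let $U(s,t)=\cU(f_s-g_t)$.
\begin{itemize}
\item[(i)] Let $d=1$, $\gamma\in(1,2)$ and $\cU(z)=z-(z^-)^\gamma$, so that $\cU$ is concave, $\cU'\ge1$, and $\cU'$ is H\"older continuous of order $\gamma-1$. In the filtration of a suitable L\'evy process there are bounded, c\`adl\`ag, adapted $f,g$ for which no semimartingale separates the barriers.
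\item[(ii)] Let $d=2$ and $\cU(z_1,z_2)=z_1+z_2-z_2^2/2$. There are deterministic continuous $f,g$ such that both partial derivatives of $\cU$ are at least $4/5$ at every point $f_s-g_t$, and $V^1=V=V^2$ is a deterministic, nowhere differentiable function. In particular $V$ is not a semimartingale.
\end{itemize}
\end{theorem}

Some regularity survives for every Lipschitz payoff.

\begin{theorem}\label{t3}
Assume that
$$|W(s,t,x,y)-W(s',t',x',y')|\le L(|s-s'|+|t-t'|+|x-x'|+|y-y'|).$$
\begin{itemize}
\item[(i)] There is $C=C(d,K,L,T)$ such that, for all stopping times $\sigma_0\le\dots\le\sigma_n$,
$$\sum_{i=1}^n\E\Big[\big|\E_{\sigma_{i-1}}[V_{\sigma_i}-V_{\sigma_{i-1}}]\big|^{d+1}\Big]\le C.$$
\item[(ii)] For every $q>d+1$ we have $\E[\var_q(V)]\le C(q,d,K,L,T)$.
\item[(iii)] For every $d\ge1$ there are a Lipschitz $W$ and deterministic c\`adl\`ag $f,g$ such that $V$ is deterministic and $\var_q(V)=\infty$ for all $q\in[1,d+1)$. Hence $d+1$ cannot be lowered in (i) or (ii).
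\end{itemize}
\end{theorem}

\begin{remark}
Theorems~\ref{t1}(ii) and \ref{t2}(i) need randomness. If $f$ and $g$ are deterministic and real, and $\cU$ is increasing and locally Lipschitz, then $\cU(\inf_{s\ge t}f_s-\inf_{s\ge t}g_s)$ has finite variation and separates the barriers.
\end{remark}

\begin{remark}
Our examples do not contradict \cite[Theorem 2.1]{BZ}. They show that the supermartingales $J,J'$ of \cite{KQC}, which appear in its proof, can be infinite. For the payoffs considered here, \eqref{e:LM} can be used in their place: it gives the value of the Dynkin game whichever barrier is paid at a tie.
\end{remark}

\subsection{An application}
In \cite[Section 2.2]{BZ} an investor who is long the American option $f$ and short the American option $g$ maximizes $\E[\cU(f_\rho-g_\tau)]$ against the holder of $g$. Writing $f-g=(-g)-(-f)$ puts this problem in our form, with the same $\cU$. A strictly increasing, concave $\cU\in C^2(\R)$ has $\cU'>0$. For every such utility and all bounded right continuous option payoffs, Theorem~\ref{t1}(i) shows that Mokobodzki's condition holds, and that the investor's value is a martingale plus a predictable process of integrable variation.

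\section{Proof of Theorem~\ref{t1}}
We first show that it suffices to separate the barriers. This is classical in qualitative form, and we include a proof for the sake of the bound.

\begin{lemma}\label{l:separate}
If a quasimartingale $Z$ separates the barriers, then $\MV(V)\le3\MV(Z)$.
\end{lemma}
\begin{proof}
Write $Z=M+A$ as above and put $R:=V-Z$, so that $R_T=0$. Let $s\le t$ and $\tau:=t\wedge\tau^\eps_s$. By \eqref{e:LM},
$$R_s\le\E_s[R_\tau+|A|_t-|A|_s].$$
On $\{\tau<t\}$ we have $V_\tau\le V^1_\tau+\eps\le Z_\tau+\eps$. Hence $R_\tau\le\eps+R_t^+$ everywhere. Letting $\eps\to0$, we see that $R^++|A|$ is a submartingale. By symmetry so is $R^-+|A|$. Since $V=Z+(R^++|A|)-(R^-+|A|)$,
$$\MV(V)\le\MV(Z)+\E|R_T|+2\E|A|_T=3\MV(Z).\qedhere$$
\end{proof}

The separating process is obtained by replacing $f$ and $g$ with their optimal certainty equivalents under an exponential utility.

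\begin{proposition}\label{p:monotone}
Let $d=1$. Assume that on $[0,T]^2\times[-K,K]^2$ the function $W$ has a Lipschitz gradient and $W_x,W_y$ do not vanish. Then $\MV(V)\le C(W,K,T)$.
\end{proposition}
\begin{proof}
Changing the signs of $f$ and $g$ if necessary, we may assume that $W_x\ge c$ and $W_y\le-c$ for some $c>0$. Let $L$ bound both $|\nabla W|$ and the Lipschitz constant of $\nabla W$, and set $\lambda:=L/c$. Then $e^{-\lambda x}W_x$ is nonincreasing in $x$, so $W$ is a concave function of $e^{\lambda x}$. Put
$$k(t,x,y):=\lambda^{-1}e^{-\lambda x}W_x(t,t,x,y),\qquad\mu:=\lambda^2e^{\lambda K},$$
so that $\mu k\ge L$. For $s\ge t$ and $x,x',y\in[-K,K]$ we obtain
\begin{equation}\label{e:tangent}
W(s,t,x',y)\le W(t,t,x,y)+k(t,x,y)\big[(e^{\lambda x'}+\mu s)-(e^{\lambda x}+\mu t)\big].
\end{equation}

Let $I$ and $I'$ be the lower Snell envelopes of $e^{\lambda f_t}+\mu t$ and $e^{\lambda g_t}+\mu t$. Define $\hat f$ and $\hat g$ by
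$$e^{\lambda\hat f_t}+\mu t=I_t,\qquad e^{\lambda\hat g_t}+\mu t=I'_t.$$
Then $-K\le\hat f\le f$ and $-K\le\hat g\le g$. For $\rho\in\T_t$, apply \eqref{e:tangent} with $(s,x',x,y)=(\rho,f_\rho,\hat f_t,g_t)$ and take $\E_t$. The factor $k$ is positive, bounded and $\F_t$-measurable, and the conditional expectation of the bracket has essential infimum $0$ over $\rho$. Thus $V^1_t\le W(t,t,\hat f_t,g_t)$. The same argument for $-W$, in the variables $(t,y)$, gives $V^2_t\ge W(t,t,f_t,\hat g_t)$. By monotonicity,
$$V^1_t\le W(t,t,\hat f_t,g_t)\le Z_t:=W(t,t,\hat f_t,\hat g_t)\le W(t,t,f_t,\hat g_t)\le V^2_t.$$

Now $Z_t=F(t,I_t-\mu t,I'_t-\mu t)$, where $F$ has a Lipschitz gradient on the box $[0,T]\times[e^{-\lambda K},e^{\lambda K}]^2$. Writing $\Delta$ for increments over $[s,t]$, Taylor's formula gives
$$|\E_s[\Delta Z]|\le C\big(t-s+\E_s[\Delta I+\Delta I'+(\Delta I)^2+(\Delta I')^2]\big).$$
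Since $I$ is a nonnegative submartingale, $\E[(\Delta I)^2]\le\E[I_t^2-I_s^2]$, and likewise for $I'$. So the bound telescopes along any partition. As $I,I'\le e^{\lambda K}+\mu T$, we get $\MV(Z)\le C(W,K,T)$, and Lemma~\ref{l:separate} applies.
\end{proof}

The negative results rest on the following observation.

\begin{lemma}\label{l:obstruction}
Let $P(\Lambda)>0$. Suppose that for every $N$ there are stopping times $\tau_1\le\rho_1\le\dots\le\tau_n\le\rho_n$ with $\sum_i(V^1_{\tau_i}-V^2_{\rho_i})\ge N$ on $\Lambda$. Then no semimartingale separates the barriers.
\end{lemma}
\begin{proof}
If $Z$ separates the barriers, then $\sum_i(Z_{\tau_i}-Z_{\rho_i})\ge N$ on $\Lambda$. This sum is the integral with respect to $Z$ of a simple predictable process bounded by $1$. For a semimartingale, such integrals are bounded in probability.
\end{proof}

For part (ii) we first treat a deterministic game in which the second mover pays $\kappa$ per unit of waiting time. We superpose oscillations of infinitely many scales. Each scale adds a fixed amount of variation, and the same waiting cost makes waiting unprofitable at all scales at once.

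Assume that $\cU(0)=\cU'(0)=0$. For $z\ge0$ put
$$\varphi(z):=\max\{\cU(z),-\cU(-z)\},\qquad\ell(z):=\max_{[-z,z]}\cU'.$$
Then $\varphi$ is increasing and $\ell(z)$-Lipschitz on $[0,z]$, and both $\ell(z)$ and $\varphi(z)/z$ tend to $0$ with $z$. Call $\Delta>0$ a \emph{record} if $\varphi(z)/z\le\varphi(\Delta)/\Delta$ for all $z\in(0,\Delta]$. A maximizer of $\varphi(z)/z$ over $(0,\delta]$ is a record, so there are arbitrarily small records.

\begin{lemma}\label{l:paths}
Assume in addition that there are arbitrarily small records with $\varphi(\Delta)=\cU(\Delta)$. For every $\kappa>0$ there are continuous $x,y:[0,1]\to[0,1]$, countably many disjoint intervals $[a_j,b_j]\subset[0,1]$, and numbers $h_j>0$ with $\sum_jh_j=\infty$, such that
\begin{align}
\cU(x(r)-y(a_j))&\ge h_j-\kappa(r-a_j),&&r\in[a_j,1],\label{e:low}\\
\cU(x(b_j)-y(r))&\le\kappa(r-b_j),&&r\in[b_j,1].\label{e:up}
\end{align}
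\end{lemma}
\begin{proof}
\emph{Step 1: the building blocks.} Put $c:=\kappa/3$. We shall choose records $\Delta_k$, $k\ge1$, with $\varphi(\Delta_k)=\cU(\Delta_k)$. Let $q_k$ be the integer power of $2$ such that
\begin{equation}\label{e:qk}
\varphi(\Delta_k)\le cq_k<2\varphi(\Delta_k),
\end{equation}
and let $e_k:=2^{-k}q_k$. Define a continuous function $y_k$ of period $4q_k$ as follows. It vanishes on $[0,q_k]$ and on $[3q_k,4q_k]$, equals $\Delta_k$ on $[q_k+e_k,2q_k]$, and is affine on the two remaining intervals. Define $x_k$ in the same way, except that it rises on $[q_k-e_k,q_k]$ and equals $\Delta_k$ on $[q_k,2q_k]$. The periodic translates of $[q_k-e_k,q_k+e_k]$ are the \emph{windows} of generation $k$. We have $x_k\ge y_k$, with equality outside the interiors of these windows.

Let $s\le r$. The drop $D:=(y_k(s)-y_k(r))^+$ is at most $\Delta_k\min\{1,(r-s)/q_k\}$. Since $\Delta_k$ is a record, \eqref{e:qk} gives
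\begin{equation}\label{e:drop}
\varphi(D)\le c(r-s).
\end{equation}

\emph{Step 2: the choice of scales.} Put $\Delta_0:=e_0:=1$, $Y_0:=0$, $Y_k:=y_1+\dots+y_k$ and $m_k:=\sum_{1\le i<k}\Delta_i/q_i$. Note that $Y_{k-1}$ decreases at rate at most $m_k$. We choose $\Delta_k$ inductively so that
\begin{gather}
\Delta_k\le\min\{2^{-k},\Delta_{k-1}\},\quad4q_k\le e_{k-1},\quad\ell(1)\Delta_k\le2^{-k-1}\varphi(\Delta_{k-1}),\label{e:c1}\\
\cU(\Delta_k-m_kq_k)\ge\tfrac34\varphi(\Delta_k),\label{e:c2}\\
\varphi\big((Y_k(s)-Y_k(r))^+\big)\le(2-2^{-k})c(r-s)\quad\text{for }s\le r.\label{e:c3}
\end{gather}
All three conditions hold once $\Delta_k$ is small enough. This is clear for \eqref{e:c1}. For \eqref{e:c2}, we have $q_k=o(\Delta_k)$ as $\Delta_k\to0$, so that eventually
$$\cU(\Delta_k)-\cU(\Delta_k-m_kq_k)\le\ell(\Delta_k)m_kq_k=o(\varphi(\Delta_k)).$$
For \eqref{e:c3}, which is trivial when $k=0$, first fix $\delta>0$ with $m_k\ell(\delta+m_k\delta)\le2^{-k}c$. Then require $\Delta_k\le\delta$ and $\ell(1)\Delta_k\le2^{-k}c\delta$. If $r-s\le\delta$, then by \eqref{e:drop} the left side of \eqref{e:c3} is at most
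$$\varphi(D+m_k(r-s))\le(1+2^{-k})c(r-s).$$
If $r-s>\delta$, then by the induction hypothesis it is at most $(2-2^{1-k})c(r-s)+\ell(1)\Delta_k$. In both cases \eqref{e:c3} follows.

Set $x:=\sum_kx_k$ and $y:=\sum_ky_k$. These functions are continuous, $0\le y\le x\le1$, and
\begin{equation}\label{e:shield}
\varphi\big((y(s)-y(r))^+\big)\le2c(r-s)\quad\text{for }s\le r.
\end{equation}

\emph{Step 3: the intervals.} Divide $[0,1]$ into cells of length $4q_k$. Call a cell \emph{free} if it is not contained in a window of a generation $i<k$. The endpoints of those windows are multiples of $4q_k$, so the interior of a free cell meets none of them. The windows of generation $i$ have total length $2^{-i-1}$. Hence there are at least $1/(8q_k)$ free cells of generation $k$.

To a free cell of generation $k$ with left endpoint $o$ we attach
$$a:=o+q_k,\qquad b:=a+e_k,\qquad h:=\varphi(\Delta_k)/2.$$
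The interval $[a,b]$ lies in the interior of the cell and in a window of generation $k$. So all these intervals are disjoint. By \eqref{e:qk}, the numbers $h$ of each generation add up to at least $c/32$, and their total sum is infinite.

\emph{Step 4: the inequalities.} We have $x_i(b)=y_i(b)$ for every $i$: for $i<k$ because the cell is free, for $i=k$ because $b$ is the end of a window, and for $i>k$ because $b$ is a multiple of $4q_i$. Thus $x(b)=y(b)$, and \eqref{e:up} follows from \eqref{e:shield}.

If $a\le r\le a+q_k$, then $x_k(r)-y_k(a)=\Delta_k$, and so
$$x(r)-y(a)\ge\Delta_k-m_kq_k-\sum_{i>k}\Delta_i.$$
By \eqref{e:c1}, $\ell(1)\sum_{i>k}\Delta_i\le\varphi(\Delta_k)/4$. Together with \eqref{e:c2}, this gives $\cU(x(r)-y(a))\ge h$. If $r\ge a+q_k$, then $x\ge y$ and \eqref{e:shield} give
$$\cU(x(r)-y(a))\ge-2c(r-a)\ge cq_k-\kappa(r-a)\ge h-\kappa(r-a).$$
This proves \eqref{e:low}.
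\end{proof}

It remains to remove the waiting cost. We run $x$ and $y$ along the maximum of a Brownian motion and penalize stopping during a drawdown. This turns the waiting cost into a martingale.

\begin{proof}[\textbf{Proof of Theorem~\ref{t1}}]
Part (i) is a special case of Proposition~\ref{p:monotone}.

For (ii), we may assume that $\cU(0)=\cU'(0)=0$, after adding constants to $f$ and to $\cU$. Replacing $\cU(z)$ by $-\cU(-z)$ and interchanging $f$ and $g$ turns the barriers into $-V^2,-V^1$ and leaves $\varphi$ unchanged. So we may also assume the hypothesis of Lemma~\ref{l:paths}.

The function $\chi(\delta):=\min_{|z|\le2}[\cU(z+\delta)-\cU(z)]$ is continuous and strictly increasing on $[0,1]$, with $\chi(0)=0$. Put $\kappa:=\chi(1)/2$ and $\pi(v):=\chi^{-1}(\kappa v)$ for $v\in[0,2]$. For $|z|\le1$ we then have
\begin{equation}\label{e:penalty}
\cU(z+\pi(v))\ge\cU(z)+\kappa v,\qquad\cU(z-\pi(v))\le\cU(z)-\kappa v.
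\end{equation}
Take $x,y,a_j,b_j,h_j$ from Lemma~\ref{l:paths} for this $\kappa$. Let $B$ be the Brownian motion, started at $0$ and stopped on reaching $\pm1$. Let $S_t:=\max_{s\le t}B_s$ and
$$f_t:=x(S_t)+\pi(S_t-B_t),\qquad g_t:=y(S_t)+\pi(S_t-B_t).$$
These processes are bounded, continuous and adapted. Put
$$\tau_j:=\inf\{t:B_t=a_j\}\wedge T,\qquad\rho_j:=\inf\{t:B_t=b_j\}\wedge T.$$

On $\{B_{\tau_j}=a_j\}$ we have $g_{\tau_j}=y(a_j)$. There, \eqref{e:penalty} and \eqref{e:low} give for all $t\ge\tau_j$
$$\cU(f_t-g_{\tau_j})\ge h_j-\kappa(S_t-a_j)+\kappa(S_t-B_t)=h_j-\kappa(B_t-B_{\tau_j}).$$
By optional sampling, $V^1_{\tau_j}\ge h_j$ on this event. Similarly, on $\{B_{\rho_j}=b_j\}$, \eqref{e:penalty} and \eqref{e:up} give for all $t\ge\rho_j$
$$\cU(f_{\rho_j}-g_t)\le\kappa(S_t-b_j)-\kappa(S_t-B_t)=\kappa(B_t-B_{\rho_j}),$$
so that $V^2_{\rho_j}\le0$. Thus $V^1_{\tau_j}-V^2_{\rho_j}\ge h_j$ for all $j$ on $\Lambda:=\{S_T=1\}$, and $P(\Lambda)>0$. Listing finitely many of the intervals $[a_j,b_j]$ from left to right, we conclude by Lemma~\ref{l:obstruction}.
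\end{proof}

\section{Proof of Theorem~\ref{t2}}
Part (i) uses an asymmetry between the players. A common upward jump of $f$ and $g$ moves the argument of $\cU$ to the right if the minimizer is still waiting, and to the left if the maximizer is. Only the second move meets the curvature of $\cU$.

Fix $\gamma\in(1,2)$. Let $X$ be the centered pure jump L\'evy process with $X_0=0$ and L\'evy measure $j^{-1-\gamma}1_{(0,1]}(j)\,dj$. Then $X$ and $X_t^2-t/(2-\gamma)$ are martingales. Put $\phi_\pm(z):=(z^\pm)^\gamma$.

\begin{lemma}\label{l:levy}
There are $\beta,c_1>0$ and $u_0\in(0,1/e)$, depending only on $\gamma$, with the following property. If $\theta$ is a bounded stopping time of a filtration in which $X$ is a L\'evy process, and $0<u\le u_0$, then
$$\E[\phi_-(X_\theta)]\le\beta\,\E[\theta],\qquad\E[\phi_+(X_\theta)]\ge c_1u\log(1/u)\,P(\theta\ge u).$$
\end{lemma}
\begin{proof}
The generator of $X$ is
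$$\cL\phi(z)=\int_0^1[\phi(z+j)-\phi(z)-j\phi'(z)]\,j^{-1-\gamma}dj,$$
and the integrand is nonnegative for convex $\phi$. For $z\ge0$ we have $\cL\phi_-(z)=0$. For $z<0$, the substitution $j=|z|v$ gives
$$\cL\phi_-(z)\le\beta:=\int_0^\infty\big[((1-v)^+)^\gamma-1+\gamma v\big]v^{-1-\gamma}dv,$$
which is finite because $1<\gamma<2$. The operator $\cL$ commutes with mollification. Applying Dynkin's formula to mollifications of $\phi_-$ and passing to the limit, we get the first inequality.

Next, there is $\Gamma=\Gamma(\gamma)>1$ such that, for $|z|\le\delta$ and $j\ge\Gamma\delta$,
$$\phi_+(z+j)-\phi_+(z)-j\phi_+'(z)\ge(j-\delta)^\gamma-\delta^\gamma-\gamma j\delta^{\gamma-1}\ge j^\gamma/2.$$
Taking $\delta=2\sqrt u$, we find for all small $u$ and $|z|\le2\sqrt u$ that
$$\cL\phi_+(z)\ge\tfrac12\log\frac1{2\Gamma\sqrt u}\ge\tfrac18\log(1/u).$$
Let $\eta:=u\wedge\inf\{t:|X_t|\ge\sqrt u\}$. The process $\phi_+(X)$ is a submartingale. Using Dynkin's formula and mollification again,
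$$\E[\phi_+(X_\theta)]\ge\E[\phi_+(X_{\theta\wedge\eta})]\ge\tfrac18\log(1/u)\,\E[\theta\wedge\eta].$$
On $\{\theta\ge u\}$ we have $\theta\wedge\eta=\eta$ and $\eta+X_\eta^2\ge u$. Hence
$$uP(\theta\ge u)\le\E[\theta\wedge\eta+X^2_{\theta\wedge\eta}]=\frac{3-\gamma}{2-\gamma}\,\E[\theta\wedge\eta],$$
and the second inequality follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t2}(i)}]
Let $\mathbb F$ be the augmented filtration of $X$. Put $\zeta:=\inf\{t:|X_t|\ge N\}\wedge T$, with $N$ so large that $\Lambda:=\{\zeta=T\}$ has positive probability, and let $L:=\cU'(-2N-1)$. For $n\ge n_0$ set
$$u_n:=\frac1{n\log^2n},\qquad h_n:=\frac{c_1}L\,u_n\log(1/u_n),$$
where $n_0$ is so large that $u_{n_0}\le u_0$ and $3\sum_{n\ge n_0}u_n<T$. The numbers $h_n$ decrease to $0$, and $\sum_nh_n=\infty$.

Let $t_{n_0}:=0$ and $t_{n+1}:=t_n+3u_n$. Let $w$ be the continuous function that vanishes on each $[t_n,t_n+u_n]$ and after $\lim t_n$, equals $h_n$ at $t_n+2u_n$, and is affine in between. Define
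$$f_t:=X_{t\wedge\zeta}+\beta(t\wedge\zeta),\qquad g_t:=f_t-w(t\wedge\zeta).$$

Fix $t<T$ and $\sigma\in\T_t$, and work on $\{\zeta>t\}$. Put $\theta:=\sigma\wedge\zeta-t$ and $\xi:=X_{t+\theta}-X_t$, so that $|\xi|\le2N+1$ and $\E_t[\xi]=0$. Lemma~\ref{l:levy} applies to $X_{t+\cdot}-X_t$ under $P(\,\cdot\,|A)$ for every non-null $A\in\F_t$. So it holds conditionally on $\F_t$. Since $w\ge0$ and $\phi_-$ is nonincreasing,
$$\cU(f_\sigma-g_t)=\cU(w(t)+\xi+\beta\theta)\ge w(t)+\xi+\beta\theta-\phi_-(\xi).$$
Therefore $V^1_t\ge w(t)$ on $\{\zeta>t\}$.

Now let $t=t_n$. Then $w(t+\theta)\le h_n1_{\{\theta\ge u_n\}}$. By the monotonicity and concavity of $\cU$,
$$\cU(f_t-g_\sigma)=\cU(w(t+\theta)-\xi-\beta\theta)\le-\xi-\phi_+(\xi)+Lh_n1_{\{\theta\ge u_n\}}.$$
By Lemma~\ref{l:levy}, the right side has nonpositive conditional expectation. Therefore $V^2_{t_n}\le0$ on $\{\zeta>t_n\}$.

Thus $V^1_{t_n+2u_n}-V^2_{t_{n+1}}\ge h_n$ on $\Lambda$ for all $n$, and Lemma~\ref{l:obstruction} applies.
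\end{proof}

For part (ii), let $m:=11$ and define, with all indices starting at $1$,
\begin{gather*}
u_k(t):=m^{-k}\sin(m^{2k}t),\quad v_k(t):=m^{-k}\cos(m^{2k}t),\quad u:=\sum_ku_k,\quad v:=\sum_kv_k,\\
a(t):=6t-\frac12\sum_ku_k(t)v_k(t)-\sum_{j<k}v_j(t)u_k(t),\qquad w(t):=\frac15\sum_km^{-2k}\cos(m^{2k}t).
\end{gather*}
These functions are continuous, and $|u|,|v|\le1/10$. By Hardy's theorem \cite{Hardy}, the function $\sum_k\alpha^k\cos(b^kt)$ has no finite derivative at any point when $0<\alpha<1$ and $\alpha b\ge1$. So $w$ is nowhere differentiable.

\begin{lemma}\label{l:area}
Let $R(s,t):=a(s)-a(t)+v(t)(u(s)-u(t))$. Then
$$\sgn(s-t)\,R(s,t)\ge|w(s)-w(t)|.$$
\end{lemma}
\begin{proof}
Write $\delta\psi:=\psi(s)-\psi(t)$. Since $v_k(t)u_k(s)-v_k(s)u_k(t)=m^{-2k}\sin(m^{2k}(s-t))$, expanding the product $v(t)\delta u$ gives
\begin{align*}
R(s,t)={}&6(s-t)+\frac12\sum_km^{-2k}\sin(m^{2k}(s-t))-\frac12\sum_k\delta u_k\,\delta v_k\\
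&-\sum_{j<k}u_k(s)\,\delta v_j+\sum_{j>k}v_j(t)\,\delta u_k.
\end{align*}
Let $h:=|s-t|>0$, and let $n$ be the number of $k\ge1$ with $m^{2k}h\le1$. Both $\sum_{k\le n}m^{2k}h^2$ and $\sum_{k>n}m^{-2k}$ are at most $\frac{121}{120}h$. In particular,
$$\Sigma:=\sum_k\min\{h,2m^{-2k}\}\le(n+3)h.$$
Note also that $|\delta u_k|,|\delta v_k|\le m^k\min\{h,2m^{-2k}\}$.

We estimate the terms of $R$ after the first. Since $\sin z\ge\frac45z$ on $[0,1]$, the second term multiplied by $\sgn(s-t)$ is at least $(\frac25n-1)h$. The third term is at most $3h$ in absolute value. Since $\sum_{k>j}m^{-k}=m^{-j}/10$, each double sum is at most $\Sigma/10$ in absolute value. Therefore
$$\sgn(s-t)R(s,t)\ge\Big(6+\frac{2n}5-1-3-\frac{n+3}5\Big)h\ge\frac\Sigma5\ge|\delta w|.\qedhere$$
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t2}(ii)}]
Take
$$f:=(a-u+u^2/2,\ u),\qquad g:=(a+uv-w-v-v^2/2,\ v).$$
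The second coordinate of $f_s-g_t$ is at most $1/5$ in absolute value, which gives the bound on the partial derivatives. A direct computation shows that
$$U(s,t)=w(t)+R(s,t).$$
By Lemma~\ref{l:area}, $U(s,t)\ge w(t)$ for $s\ge t$ and $U(s,t)\le w(s)$ for $t\ge s$, with equality when $s=t$. Hence $V^1=V^2=w$. Being nowhere differentiable, $w$ has infinite variation, and by Lemma~\ref{l:obstruction} it is not a semimartingale.
\end{proof}

\section{Proof of Theorem~\ref{t3}}
In the first two lemmas $W$ is $L$-Lipschitz. We bound the downward drift of $V$ by the cost, for the maximizer, of returning to a value of $g$ that she has let pass. For stopping times $\tau\le\sigma$ put
$$H(\tau,\sigma):=\essinf_{\theta\in\T_\sigma}\E_\tau\big[\theta-\tau+|g_\theta-g_\tau|\big]\in[0,T+2K].$$

\begin{lemma}\label{l:return}
$V^1_\tau-\E_\tau[V_\sigma]\le LH(\tau,\sigma)$.
\end{lemma}
\begin{proof}
Fix $\theta\in\T_\sigma$ and $\eps>0$, and let $\rho:=\rho^\eps_\sigma$. By \eqref{e:LM},
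$$V_\sigma\ge\E_\sigma\big[V^1_\theta1_{\{\theta\le\rho\}}+V^2_\rho1_{\{\theta>\rho\}}\big]-\eps.$$
The essential infimum defining $V^1_\theta$ is an infimum over a sequence of stopping times. Pasting them, we find $\rho'\in\T_\theta$ with $\E_\theta[U(\rho',\theta)]\le V^1_\theta+\eps$. Then $\tilde\rho:=\rho'1_{\{\theta\le\rho\}}+\rho1_{\{\theta>\rho\}}$ belongs to $\T_\sigma$. By \eqref{e:barriers}, $V_\sigma\ge\E_\sigma[U(\tilde\rho,\theta)]-2\eps$. The Lipschitz condition now gives
$$\E_\tau[V_\sigma]+2\eps\ge\E_\tau[U(\tilde\rho,\tau)]-L\E_\tau\big[\theta-\tau+|g_\theta-g_\tau|\big].$$
Since $\E_\tau[U(\tilde\rho,\tau)]\ge V^1_\tau$, and $\theta$ and $\eps$ are arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{l:volume}
For stopping times $\tau_1\le\sigma_1\le\dots\le\tau_n\le\sigma_n$,
$$\sum_i\E\big[H(\tau_i,\sigma_i)^{d+1}\big]\le C(d,K,T).$$
\end{lemma}
\begin{proof}
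For $y\in\R^d$, let $D^y$ be the lower Snell envelope of $t+|g_t-y|$. Write $H_i:=H(\tau_i,\sigma_i)$. By \eqref{e:snell} and the triangle inequality,
$$\E_{\tau_i}[D^y_{\sigma_i}]\ge\tau_i+H_i-|y-g_{\tau_i}|,\qquad D^y_{\tau_i}\le\tau_i+|y-g_{\tau_i}|.$$
Since $D^y$ is a submartingale, it follows that
$$\sum_i\E\big[(H_i-2|y-g_{\tau_i}|)^+\big]\le\sum_i\E[D^y_{\sigma_i}-D^y_{\tau_i}]\le\E[D^y_T-D^y_0]\le T+2K.$$
The left side vanishes for $|y|>2K+T/2$. Integrate over $y$, and use that $\int_{\R^d}(h-2|y|)^+dy$ is a positive constant times $h^{d+1}$.
\end{proof}

The next lemma converts a bound on conditional increments into a bound on paths.

\begin{lemma}\label{l:variation}
Let $q>p\ge2$. Let $Y$ be adapted and right continuous, with values in an interval of length less than $1$. Suppose that
$$\sum_i\E\Big[\big|\E_{\sigma_{i-1}}[Y_{\sigma_i}-Y_{\sigma_{i-1}}]\big|^p\Big]\le C_0$$
for all stopping times $\sigma_0\le\dots\le\sigma_n$. Then $\E[\var_q(Y)]\le C(p,q,C_0)$.
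\end{lemma}
\begin{proof}
By right continuity and monotone convergence, we may restrict time to a finite grid containing $0$ and $T$, provided the bound does not depend on the grid.

Define nested random partitions $\pi_k$ as follows. Let $\pi_0:=\{0,T\}$. The partition $\pi_k$ starts at $0$, and the successor of a point $\sigma<T$ is the first later grid time $t$ such that $t\in\pi_{k-1}$ or $|Y_t-Y_\sigma|\ge2^{-k}$. Its points are stopping times. Let $N_k$ be the number of intervals of $\pi_k$, let $n_k:=\E[N_k]$, and let $Q_k$ be the expected sum of the squared increments of $Y$ along $\pi_k$.

If an interval $[\alpha,\alpha']$ of $\pi_{k-1}$ is subdivided by the points $\sigma_i$ of $\pi_k$, then
$$(Y_{\alpha'}-Y_\alpha)^2=\sum_i(Y_{\sigma_i}-Y_{\sigma_{i-1}})^2+2\sum_i(Y_{\sigma_{i-1}}-Y_\alpha)(Y_{\sigma_i}-Y_{\sigma_{i-1}}).$$
The factor $Y_{\sigma_{i-1}}-Y_\alpha$ is $\F_{\sigma_{i-1}}$-measurable and bounded by $2^{1-k}$. Summing over $\pi_{k-1}$, conditioning, and using H\"older's inequality, we get
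$$Q_k\le Q_{k-1}+C2^{-k}n_k^{1-1/p}.$$
Every interval of $\pi_k$ ends at a point of $\pi_{k-1}$ or carries an increment of size at least $2^{-k}$. Hence $n_k\le n_{k-1}+4^kQ_k$. With $\bar Q_k:=\max\{1,Q_0,\dots,Q_k\}$, this gives $n_k\le2\cdot4^k\bar Q_k$, and so
$$\bar Q_k\le\bar Q_{k-1}+C2^{k(1-2/p)}\bar Q_k^{1-1/p}.$$
Dividing by $\bar Q_k^{1-1/p}$ yields $\bar Q_k^{1/p}\le\bar Q_{k-1}^{1/p}+C2^{k(1-2/p)}$. Since $\bar Q_0=1$ and $p\ge2$, we conclude that $\bar Q_k\le Ck^p2^{k(p-2)}$ and $n_k\le Ck^p2^{kp}$ for $k\ge1$.

Finally, if $s<t$ and $|Y_t-Y_s|\ge2^{1-k}$, then $(s,t]$ contains a point of $\pi_k$. Sorting the increments along any partition by size, we obtain
$$\var_q(Y)\le\sum_{k\ge1}2^{(2-k)q}N_k.$$
As $q>p$, the right side has expectation at most $C(p,q,C_0)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t3}}]
(i) Fix $\eps>0$ and put $\tau_i:=\sigma_i\wedge\tau^\eps_{\sigma_{i-1}}$. On $\{\tau_i<\sigma_i\}$ we have $V_{\tau_i}\le V^1_{\tau_i}+\eps$, and on $\{\tau_i=\sigma_i\}$ we have $V_{\tau_i}=\E_{\tau_i}[V_{\sigma_i}]$. By \eqref{e:LM} and Lemma~\ref{l:return},
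$$V_{\sigma_{i-1}}-\E_{\sigma_{i-1}}[V_{\sigma_i}]\le\E_{\sigma_{i-1}}\big[V_{\tau_i}-\E_{\tau_i}[V_{\sigma_i}]\big]\le\eps+L\E_{\sigma_{i-1}}[H(\tau_i,\sigma_i)].$$
Apply Jensen's inequality and Lemma~\ref{l:volume}, and let $\eps\to0$. This gives the required bound for the negative parts of the conditional increments. The positive parts are handled by interchanging the players, with $f$ in place of $g$.

(ii) The process $V$ takes values in an interval of length at most $L(2T+4K)$. Apply (i) and Lemma~\ref{l:variation}, with $p=d+1$, to a multiple of $V$.

(iii) After rescaling time we may take $T=1$. For $k\ge2$, let $\delta_k:=2^{-k^2}$ and $M_k:=2^{-k}/\delta_k$. Let $G_k$ be the grid of mesh $\delta_k$ in the cube
$$[2\cdot2^{-k},3\cdot2^{-k}]\times[0,2^{-k}]^{d-1}.$$
List its points as $z^k_0,\dots,z^k_{N_k}$, where $N_k\ge M_k^d$. Each point of $G_k$ is at distance at least $\delta_k$ from every other point of $G:=\{0\}\cup\bigcup_kG_k$.

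On $G\times G$ define $W_0(z^k_i,z^k_j):=\delta_k$ if $i>j$, and $W_0:=0$ at all other pairs. If $W_0$ differs at two pairs, the larger value is some $\delta_k$, and it is taken in $G_k\times G_k$. The two pairs are then at distance at least $\delta_k$. So $W_0$ is $1$-Lipschitz, and it extends to a Lipschitz function on $\R^d\times\R^d$. Put
$$W(s,t,x,y):=W_0(x,y)+s-t.$$

Divide $[1-2^{2-k},1-2^{1-k})$ into $M_k$ rounds of length $2\delta_k$. During the first half of each round, let $(f,g)$ be a right continuous step function that takes in turn the values
$$(z^k_0,z^k_0),\ (z^k_1,z^k_0),\ (z^k_1,z^k_1),\ (z^k_2,z^k_1),\ \dots,\ (z^k_{N_k},z^k_{N_k}).$$
During the second half, let it keep the last value. With $f_1=g_1:=0$, the functions $f$ and $g$ are c\`adl\`ag. The barriers, and hence $V$, are deterministic.

Let $t$ lie in the first half of a round, and suppose $(f_t,g_t)=(z^k_i,z^k_{i-1})$. For $s\ge t$ in the same round, $W_0(f_s,g_t)=\delta_k$. For later $s$, we have $W_0(f_s,g_t)\ge0$ and $s-t\ge\delta_k$. Hence $V_t\ge V^1_t\ge\delta_k$.

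Let $s$ lie in the first half of a round, and suppose $(f_s,g_s)=(z^k_i,z^k_i)$. For $t\ge s$ in the same round, $W_0(f_s,g_t)=0$. For later $t$, we have $W_0(f_s,g_t)\le\delta_k\le t-s$. Hence $V_s\le V^2_s\le0$.

Thus $V$ falls by at least $\delta_k$ on each of $M_kN_k\ge M_k^{d+1}$ disjoint intervals. For $q<d+1$,
$$\var_q(V)\ge2^{-k(d+1)}\,2^{k^2(d+1-q)}\longrightarrow\infty\quad\text{as }k\to\infty.\qedhere$$
\end{proof}

\section{Cases not settled}
Theorem~\ref{t1} is a complete answer among strictly increasing utilities with a locally Lipschitz derivative, and Theorem~\ref{t2}(i) shows that its criterion does not extend to H\"older derivatives. We do not have a characterization among nonsmooth utilities. In particular, we do not know whether the value is always a semimartingale for the kinked utility $\cU(z)=z-z^-$.

Theorem~\ref{t3}(ii) fails at the endpoint $q=d+1$ when $d=1$. Indeed, for $W(s,t,x,y)=x$ and $f$ a Brownian motion stopped at $\pm1$, we have $V=f$, whose $2$-variation is infinite. For $d\ge2$ we have proved the endpoint bound only for conditional increments, in Theorem~\ref{t3}(i).

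\end{document}
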